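# A rescaled multiplicative algorithm for graph co-regularized transfer learning: convergence of coefficients and components without bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Liang, Li and Xie proposed the IGTL algorithm for graph co-regularized transfer learning (GTL) and asserted that it never increases the objective. We show that this assertion is false, and that the GTL model may have no minimizer. We then give an algorithm, rescaled GTL (RGTL), with the same objective and the same order of cost per iteration. It is monotone on all instances exactly when its damping parameter is at least $\kappa_*\approx0.5318$. Above this threshold, for all non-negative data, all undirected graphs, any positive orthogonality weight and any positive initialization, the coefficient matrices and all rank-one components converge with finite length. The objective approaches its limit at rate $o(1/k)$, and a column-scaled Karush–Kuhn–Tucker (KKT) residual tends to zero, even if the basis matrix diverges. On a family of instances without a minimizer, RGTL approaches the infimum linearly from an open set of initial points, whereas no method with Euclidean sufficient decrease approaches it at rate $o(k^{-1/2})$.

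**Keywords** transfer learning, non-negative matrix factorization, multiplicative update, unattained infimum, Łojasiewicz inequality

## 1 Introduction

Transfer learning uses a labeled source domain to classify a related target domain. The GTL model of Long et al. [1] factorizes both data matrices over a shared non-negative basis, with graph penalties on features and examples and an orthogonality penalty on the coefficients. Yang et al. [2] observed that the multiplicative updates of GTL oscillate. They added a correction term, and their Theorem 1 states that the objective is non-increasing under the resulting algorithm, IGTL.

Stronger guarantees are known for related algorithms. Lin [3] and Mirzal [4] modified the Lee–Seung updates [5] so that limit points are stationary. Zhao and Tan [6] proved convergence to the stationary set under regularizers that make sublevel sets compact. For bounded iterates, the whole sequence converges under proximal alternating methods [7, 8] and, by recent work of Chen and So [9], under the entropic Bregman gradient method. Cohen and Leplat [10] accelerated low-rank algorithms by balancing the columns of the factors, assuming a coercive objective with homogeneous, positive definite regularizers.

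These results do not settle the GTL problem, because its objective is not coercive. A graph Laplacian does not penalize constant vectors, so a basis column can diverge while its coefficients vanish. Such scale transfer is known for homogeneous penalties [10, 11], and we show that the orthogonality penalty does not exclude it. Boundedness therefore cannot simply be assumed. Our contributions are as follows.

- We disprove Theorem 1 of [2], so the update itself must change. For our replacement, RGTL, we determine the exact damping threshold for monotonicity (Theorem 1).
- Above this threshold, and from any positive initialization, we prove that the coefficients and all rank-one components converge, with rates and with stationarity in a scaled sense (Theorem 2). Neither bounded iterates nor a minimizer is required. To our knowledge, no such guarantee was available for any GTL algorithm.
- On explicit instances, we prove local linear convergence to an unattained infimum. Methods with Euclidean sufficient decrease cannot achieve rate $o(k^{-1/2})$ there (Theorem 3).

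## 2 GTL and IGTL

Let $X=[X_s\ X_t]\in\mathbb R_+^{m\times n}$ contain the source and target data, where $n=n_s+n_t$. The basis is $U\in\mathbb R_+^{m\times c}$, and $V\in\mathbb R_+^{n\times c}$ stacks the coefficient matrices $V_s$ and $V_t$. As in [2], both $V_s$ and $V_t$ are variables. Columns are written $u_j,v_j$, and so on. Unmarked norms are Euclidean or Frobenius. The product $\odot$, matrix quotients and matrix minima are entrywise.

The feature and example similarity matrices $W^u_\pi,W^v_\pi$, $\pi\in\{s,t\}$, are symmetric and non-negative. Given $\lambda,\gamma\ge0$ and $\sigma>0$, put
$$W^u=\lambda(W^u_s+W^u_t),\qquad W^v=\gamma\operatorname{diag}(W^v_s,W^v_t).$$
Let $D^u,D^v$ be the diagonal matrices of row sums, and let $L^u=D^u-W^u$, $L^v=D^v-W^v$. The GTL problem is
$$\min_{U,V\ge0}\ J(U,V)=\|X-UV^{\mathsf T}\|^2+\operatorname{tr}(U^{\mathsf T}L^uU)+\Omega(V),\tag{1}$$
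where
$$\Omega(V)=\operatorname{tr}(V^{\mathsf T}L^vV)+\frac\sigma2\sum_\pi\|V_\pi^{\mathsf T}V_\pi-I\|^2 .$$

Let $T$ stack the matrices $V_\pi V_\pi^{\mathsf T}V_\pi$. Then $\nabla_VJ=2(Q-P)$, with
$$P=X^{\mathsf T}U+W^vV+\sigma V,\qquad Q=VU^{\mathsf T}U+D^vV+\sigma T.$$
Both earlier algorithms alternate the rules
$$U\leftarrow U\odot\frac{XV+W^uU}{UV^{\mathsf T}V+D^uU},\qquad V\leftarrow V\odot\frac{P+K}{Q+K}.\tag{2}$$
GTL takes $K=0$. IGTL starts from $0<v_{ij}<1$ and takes
$$K_{ij}=\sigma v_{ij}^2+\frac{v_{ij}}{1-v_{ij}}(X^{\mathsf T}U)_{ij}.$$

The monotonicity proof in [2] identifies a quartic with its second-order Taylor polynomial. It also treats the entries one at a time, although they move simultaneously. Subsection 4.1 shows that its conclusion fails.

## 3 RGTL

RGTL has three parameters: a damping $\kappa\ge0$, a level $\tau>0$, and a number $\eta\ge0$ such that
$$D^u+W^u+2\eta I\ \text{ is positive definite.}\tag{3}$$
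Every $\eta>0$ qualifies, and so does $\eta=0$ if the feature graph has no bipartite component. We take $K=\kappa P$ and use the rules
$$U\leftarrow U\odot\frac{XV+W^uU+\eta U}{UV^{\mathsf T}V+D^uU+\eta U},\tag{4}$$
$$V\leftarrow V\odot\frac{(1+\kappa)P}{Q+\kappa P}.\tag{5}$$

The main new ingredient is a step that rescales the part of $U$ not seen by $L^u$. Let $C_1,\dots,C_N$ be the connected components of the graph $W^u$, with indicator vectors $e_1,\dots,e_N$. Define
$$h_{\ell j}=\max\Big\{0,\ \min_{i\in C_\ell}u_{ij}-\tau\Big\},\qquad b_j=u_j-\sum_{\ell=1}^Nh_{\ell j}e_\ell,\qquad s_j=1+\sum_{\ell=1}^Nh_{\ell j},$$
$$\xi_{0j}=1/s_j,\qquad \xi_{\ell j}=h_{\ell j}/s_j\quad(\ell\ge1).$$
Thus $\sum_{\ell=0}^N\xi_{\ell j}=1$ and $0\le b_{ij}\le u_{ij}$. For $i\in C_\ell$,
$$b_{ij}<\tau\quad\Longrightarrow\quad h_{\ell j}=0\ \text{ and }\ u_{ij}=b_{ij}.\tag{6}$$

Split $u_j$ into the pieces $a_{0j}=b_j$ and $a_{\ell j}=h_{\ell j}e_\ell$. For $0\le\ell\le N$, set
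$$g_{\ell j}=a_{\ell j}^{\mathsf T}(UV^{\mathsf T}-X)v_j+[\ell=0]\,v_j^{\mathsf T}(L^vv_j+\sigma t_j-\sigma v_j),$$
$$M_{\ell j}=\xi_{\ell j}^2+2c\|a_{\ell j}\|^2\|v_j\|^2+[\ell=0]\,v_j^{\mathsf T}(L^vv_j+6\sigma t_j),$$
where $t_j$ is column $j$ of $T$ and $[\ell=0]$ is an indicator. Call $(\ell,j)$ *active* if $0<\xi_{\ell j}<1$. For an active pair, let $r_{\ell j}$ be the point of $[1/2,2]$ nearest to $1-g_{\ell j}/M_{\ell j}$. For other pairs, let $r_{\ell j}=1$. The rescaling step is
$$u_j\leftarrow b_j+\sum_{\ell=1}^N\frac{r_{\ell j}}{r_{0j}}\,a_{\ell j},\qquad v_j\leftarrow r_{0j}v_j .\tag{7}$$
It leaves column $j$ unchanged unless $u_j$ exceeds $\tau$ on an entire component.

**Algorithm 1** RGTL

> **Input:** the data, graphs and parameters, and entrywise positive $U^0,V^0$.
> Compute the components of the feature graph.
> For $k=0,1,2,\dots$, obtain $(U^{k+1},V^{k+1})$ from $(U^k,V^k)$ as follows:
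> 1. rescale all columns simultaneously by (7);
> 2. update $U$ by (4);
> 3. update $V$ by (5).
>
> **Output:** for each target example, the position of the largest entry in its row of $V_t$.

Each step uses the latest values. All three steps preserve positivity, since $\sigma>0$ and (3) implies $D^u_{ii}+\eta>0$. Define
$$\mu_*=\max_{r>0}\frac{r^2+2r-1}{r(r^2+2r+3)}\approx0.3472,\qquad \kappa_*=\frac{\mu_*}{1-\mu_*}\approx0.5318 .$$

**Theorem 1.** If $\kappa\ge\kappa_*$, no step of RGTL increases $J$. If $0\le\kappa<\kappa_*$, there are an instance and a positive initial point for which one iteration increases $J$.

*Proof.* We use a standard majorization of polynomials [12, 13]. Let $\varphi$ have non-negative coefficients and degree at most four, and put $\chi(r)=(r^2+2r+3)/4$. Applying the arithmetic–geometric mean inequality to each monomial gives, for $r\ge0$ and $\Delta=r-\mathbf 1$,
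$$\varphi(r)-\varphi(\mathbf 1)\le\sum_i\partial_i\varphi(\mathbf 1)\frac{r_i^4-1}{4}=\sum_i\partial_i\varphi(\mathbf 1)\big(\Delta_i+\chi(r_i)\Delta_i^2\big).\tag{8}$$
Let $\delta_R,\delta_U,\delta_V$ denote the decreases of $J$ in the three steps.

*The rescaling step.* After (7), the reconstruction is $\sum_{\ell,j}r_{\ell j}a_{\ell j}v_j^{\mathsf T}$. The feature penalty is unchanged because $L^ue_\ell=0$. As a function of $r$, the new value of $J/2$ has gradient $g$ at $r=\mathbf 1$. At most $2c$ pieces are nonzero in any row, so
$$\Big\|\sum\Delta_{\ell j}a_{\ell j}v_j^{\mathsf T}\Big\|^2\le2c\sum\Delta_{\ell j}^2\|a_{\ell j}\|^2\|v_j\|^2 .$$
Apply (8) to $\frac\sigma4\sum_\pi\|V_\pi^{\mathsf T}V_\pi\|^2$, using $\chi\le3$ on $[1/2,2]$, and bound the concave term $-\frac\sigma2\|V\|^2$ by its tangent. The change of $J/2$ is then at most $\sum(g_{\ell j}\Delta_{\ell j}+\frac12M_{\ell j}\Delta_{\ell j}^2)$. By construction, $-g_{\ell j}\Delta_{\ell j}\ge M_{\ell j}\Delta_{\ell j}^2$. Hence
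$$\delta_R\ge\sum|g_{\ell j}\Delta_{\ell j}|\ge\sum\xi_{\ell j}^2\Delta_{\ell j}^2 .\tag{9}$$

*The update of $U$.* Its increment $E$ satisfies
$$E_{ij}=-\frac{(\nabla_UJ)_{ij}}{2\Lambda_{ij}},\qquad \Lambda_{ij}=\frac{(UV^{\mathsf T}V)_{ij}}{u_{ij}}+D^u_{ii}+\eta .$$
Since $J$ is quadratic in $U$,
$$\delta_U=2\sum\Lambda_{ij}E_{ij}^2-\|EV^{\mathsf T}\|^2-\operatorname{tr}(E^{\mathsf T}L^uE).$$
As in [5], the Cauchy–Schwarz inequality gives $\|EV^{\mathsf T}\|^2\le\sum(UV^{\mathsf T}V)_{ij}E_{ij}^2/u_{ij}$. Therefore
$$\delta_U\ge\sum\frac{(UV^{\mathsf T}V)_{ij}}{u_{ij}}E_{ij}^2+\operatorname{tr}\big(E^{\mathsf T}(D^u+W^u+2\eta I)E\big)\ge0.\tag{10}$$

*The update of $V$.* Let $\kappa\ge\kappa_*$, and put
$$\mu=\frac\kappa{1+\kappa},\qquad\beta=1-\max_{r\ge0}(1-\mu r)\chi(r).$$
Since $\mu_*=\max_{r>0}(\chi(r)-1)/(r\chi(r))$ and $\chi(0)=3/4$, we have $0\le\beta\le1/4$, with $\beta>0$ when $\kappa>\kappa_*$. Taking $r=1$ in the definition of $\mu_*$ also shows $\kappa\ge1/2$.

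Write the new matrix as $V^+=V\odot r$, and put $p=V\odot P$, $q=V\odot Q$, $\hat q=q+\kappa p$. With $\Delta=r-\mathbf 1$, rule (5) gives, entrywise,
$$q-p=-\hat q\Delta,\qquad q=(1-\mu r)\hat q .$$
Split $q=q'+q''$, where $q''=V\odot D^vV$. Apply (8) to $\frac12\|UV^{\mathsf T}\|^2+\frac\sigma4\sum_\pi\|V_\pi^{\mathsf T}V_\pi\|^2$, expand the graph term exactly, and bound the remaining concave terms by their tangents. With $E=V\odot\Delta$, and sums taken over all entries, we obtain
$$-\delta_V/2\le-\sum\hat q\Delta^2+\sum q'\chi(r)\Delta^2+\tfrac12\operatorname{tr}(E^{\mathsf T}L^vE).\tag{11}$$

Here $\operatorname{tr}(E^{\mathsf T}D^vE)=\sum q''\Delta^2$. The inequality $-2xy\le x^2+y^2$, applied to the entries of $E$ and to those of $\Delta$ respectively, gives two bounds:
$$-\operatorname{tr}(E^{\mathsf T}W^vE)\le\sum q''\Delta^2,\qquad-\operatorname{tr}(E^{\mathsf T}W^vE)\le\sum p\Delta^2 .$$
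Average them with weights $1-2\beta/3$ and $2\beta/3$. Since $p/2\le\kappa p$, the last two terms of (11) are at most $\sum\psi\Delta^2$, where
$$\psi=q\max\{\chi(r),1-\beta/3\}+\tfrac{2\beta}3\kappa p .$$
In both cases of the maximum, $\psi\le(1-\beta/3)\hat q$. In the first case, use $q\chi(r)\le(1-\beta)\hat q$ and $\kappa p\le\hat q$. In the second, use $2\beta/3\le1-\beta/3$. Consequently
$$\delta_V\ge\frac{2\beta}3\sum\frac{(Q+\kappa P)_{ij}}{v_{ij}}(v^+_{ij}-v_{ij})^2=\frac\beta6\sum\frac{v_{ij}(\nabla_VJ)_{ij}^2}{(Q+\kappa P)_{ij}}\ge0.\tag{12}$$

*Sharpness.* If $\kappa<\kappa_*$, choose $r>0$, $r\ne1$, with $(1-\mu r)\chi(r)>1$. Put $\rho=(1-\mu)r/(1-\mu r)>0$. Take $m=2$, $c=n_s=n_t=1$, $W^v=0$, $U=(\tau,\tau)^{\mathsf T}$ and $V_s=V_t=v$. Let every entry of $X$ equal $\rho\sigma v^3/(2\tau)$.

At this point, the multiplier in (5) tends to $(1+\kappa)\rho/(1+\kappa\rho)=r$ as $v\to\infty$. Thus (5) changes $J$ by
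$$4\sigma v^4\Big(\frac{r^4-1}4-\rho(r-1)+o(1)\Big)=4\sigma v^4\Big((r-1)^2\Big[\chi(r)-\frac1{1-\mu r}\Big]+o(1)\Big).$$
Fix $v$ so large that this is positive. Step (7) does nothing here. Join the two features by an edge. Step (4) keeps the two entries of $U$ equal, so the feature penalty stays zero, and its increment tends to zero as the edge weight grows. For a large weight, the whole iteration therefore increases $J$. ∎

To measure stationarity when $U$ may be unbounded, put $S=\operatorname{diag}(s_1,\dots,s_c)$ and
$$R(U,V)=\big\|\min\{U,\nabla_UJ\}\big\|+\big\|\min\{VS,(\nabla_VJ)S^{-1}\}\big\| .$$
This continuous function vanishes exactly at the KKT points of (1). For bounded $U$, it is equivalent to the usual residual, in which $S=I$. A sequence has *finite length* if the norms of its increments are summable. Write $J_k=J(U^k,V^k)$ and $J_\infty=\lim J_k$. Our main result is the following.

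**Theorem 2.** Let $\kappa>\kappa_*$. For every instance of (1) and every positive initial point, there is $\alpha>0$ such that the RGTL iterates have the following properties.

1. $J_k-J_\infty=O(k^{-1-2\alpha})$.
2. The sequences $V^k$, $L^uU^k$ and $u_j^k(v_j^k)^{\mathsf T}$, $1\le j\le c$, have finite length and converge at rate $O(k^{-\alpha})$.
3. $R(U^k,V^k)=O(k^{-\alpha})$.
4. For each $j$, either $u_j^k$ converges, or $\|u_j^k\|\to\infty$, $v_j^k\to0$ and $u_j^k/\|u_j^k\|$ converges to a vector in $\ker L^u$. If the first alternative holds for all $j$, then $(U^k,V^k)$ converges to a KKT point of (1). This happens, in particular, if $J_k<\sigma$ for some $k$.

*Proof.* We pass to coordinates in which the sublevel sets are bounded and the objective is still a polynomial. Below, $\lesssim$ and $\gtrsim$ hide positive constants. In Steps 1–3, these depend only on the instance, the parameters and an upper bound for $J_0$.

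*Step 1: bounded coordinates.* Put $Z=VS$ and $B=[b_1\cdots b_c]$. Call $x=(B,\xi,Z)\ge0$ the *lift* of $(U,V)$. Define the polynomial
$$F(x)=\Big\|X-\sum_j\Big(\xi_{0j}b_j+\sum_{\ell\ge1}\xi_{\ell j}e_\ell\Big)z_j^{\mathsf T}\Big\|^2+\operatorname{tr}(B^{\mathsf T}L^uB)+\Omega\big([\xi_{01}z_1\cdots\xi_{0c}z_c]\big).$$
At a lift, direct substitution and differentiation give
$$F=J,\qquad\nabla_BF=\nabla_UJ,\qquad\nabla_ZF=(\nabla_VJ)S^{-1},\qquad\xi_{\ell j}\,\partial_{\xi_{\ell j}}F=2g_{\ell j}.\tag{13}$$

Suppose $J\le J_0$. The orthogonality penalty bounds $V$, and the data term bounds $UV^{\mathsf T}$. Non-negative rank-one terms cannot cancel (compare [14]), so each $\|u_j\|_1\|v_j\|_1$ is bounded. Since $s_j\le1+\|u_j\|_1$, the matrix $Z$ is bounded. The feature penalty bounds the oscillation of $u_j$ on each component, and $b_{ij}$ is at most this oscillation plus $\tau$. Hence $B$ is bounded, and $s_j$ is comparable to $1+\|u_j\|$.

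All lifts of iterates, including intermediate ones, thus lie in a fixed compact box. On this box, $\nabla F$ is bounded and Lipschitz.

*Step 2: the decrease controls the movement.* Consider one iteration, with total decrease $\delta\le J_0$. Let $x,x',x'',x^+$ be the lifts at its start and after its three steps. We claim that
$$\|x'-x\|+\|x''-x'\|+\|x^+-x''\|\lesssim\sqrt\delta,\tag{14}$$
$$z''_j=\tilde\omega_jz_j\quad\text{with}\quad\tilde\omega_j>0,\quad|\tilde\omega_j-1|\lesssim\sqrt\delta.\tag{15}$$

If $h_{\ell j}>0$, the minimum of $b_j$ on $C_\ell$ is $\tau$. Thus (7) replaces $h_{\ell j}$ by $h_{\ell j}r_{\ell j}/r_{0j}$ and preserves $B$. With $\omega_j=\sum_{\ell\ge0}\xi_{\ell j}r_{\ell j}\ge1/2$, we get
$$B'=B,\qquad\xi'_{\ell j}=\xi_{\ell j}r_{\ell j}/\omega_j,\qquad z'_j=\omega_jz_j .$$
By (9), $|\omega_j-1|\le\sum_\ell\xi_{\ell j}|r_{\ell j}-1|\lesssim\sqrt\delta$. This bounds $\|x'-x\|$.

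By (3) and (10), step (4) moves $U$ by $O(\sqrt\delta)$. The quantities $h,B,s,\xi$ are globally Lipschitz functions of $U$. Moreover, $z_j''=(s_j''/s_j')z_j'$ with $s_j'\ge1$. This bounds $\|x''-x'\|$ and proves (15).

Step (5) changes only $Z$. At the point where it is applied,
$$\frac{(Q+\kappa P)_{ij}}{v_{ij}}\ge\|u_j\|^2+\kappa\sigma\gtrsim s_j^2 .$$
Hence (12) gives $\|Z^+-Z''\|^2\lesssim\delta$, which completes (14).

*Step 3: the decrease controls the gradient.* We claim that
$$\sum_ix_i\,(\partial_iF(x))^2\lesssim\delta,\tag{16}$$
where the sum runs over all coordinates of $x$. The left side is bounded, so we may assume that $\delta$ is small enough to give $\tilde\omega_j\ge1/2$ in (15).

In step (4), we have
$$b_{ij}\Lambda_{ij}\le(UV^{\mathsf T}V)_{ij}+b_{ij}(D^u_{ii}+\eta)\lesssim1 .$$
Also, (3) and (10) give $\sum\Lambda_{ij}E_{ij}^2\lesssim\delta$. Therefore $\sum b_{ij}(\nabla_BF(x'))_{ij}^2\lesssim\delta$.

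In step (5), we have $(Q+\kappa P)_{ij}\lesssim s_j$, because $V$ and $UV^{\mathsf T}$ are bounded. By (12) and (13), $\sum z''_{ij}(\nabla_ZF(x''))_{ij}^2\lesssim\delta$.

Since $Z\le2Z''$ and $\nabla F$ is Lipschitz, (14) transfers both estimates to $x$. This proves (16) for the coordinates of $B$ and $Z$.

For the coordinates of $\xi$, observe that $M_{\ell j}\lesssim\xi_{\ell j}^2$. Indeed, $v_j=\xi_{0j}z_j$, $h_{\ell j}v_j=\xi_{\ell j}z_j$ and $v_j^{\mathsf T}t_j\le\|V\|^2\|v_j\|^2$. For an active pair, $|r_{\ell j}-1|\ge\min\{|g_{\ell j}|/M_{\ell j},1/2\}$. Thus (9) and (13) yield
$$\min\big\{(\partial_{\xi_{\ell j}}F(x))^2,\ \xi_{\ell j}|\partial_{\xi_{\ell j}}F(x)|\big\}\lesssim\delta.\tag{17}$$
As $\xi_{\ell j}\le1$ and $\nabla F$ is bounded, this controls the corresponding term of (16).

Coordinates with $\xi_{\ell j}=0$ contribute nothing. In the remaining case, $\xi_{0j}=1$ and $\xi_{\ell j}=0$ for $\ell\ge1$. Then $\partial_{\xi_{0j}}F=\sum_iz_{ij}\partial_{z_{ij}}F$, and the bound follows from the one for $Z$ by Cauchy–Schwarz. This proves (16).

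*Step 4: finite length and rates.* We now follow the classical Łojasiewicz argument [15, 16], in square-root coordinates. The same scaling is used for entropic methods in [9, 17].

The Łojasiewicz inequality [18] states that, for a real analytic $\Phi$ and any point $\bar y$, there are $C>0$ and $\theta\in(0,1)$ such that
$$|\Phi(y)-\Phi(\bar y)|^\theta\le C\|\nabla\Phi(y)\|$$
near $\bar y$. Apply it to $\Phi(y)=F(y\odot y)$ at the accumulation points of $y^k=\sqrt{x^k}$, where $x^k$ is the lift of $(U^k,V^k)$. These points form a compact set on which $\Phi=J_\infty$. A finite cover therefore gives a common constant and a common exponent $\theta\in(1/2,1)$.

Put $\varepsilon_k=J_k-J_\infty$ and $\delta_k=\varepsilon_k-\varepsilon_{k+1}$. Since $\|\nabla\Phi\|^2=4\sum x_i(\partial_iF)^2$, (16) gives $\varepsilon_k^{2\theta}\lesssim\delta_k$ for large $k$. If some $\varepsilon_k$ is zero, the sequence is eventually constant by (14). Otherwise, concavity and convexity respectively give
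$$\varepsilon_k^{1-\theta}-\varepsilon_{k+1}^{1-\theta}\ge(1-\theta)\delta_k\varepsilon_k^{-\theta}\gtrsim\sqrt{\delta_k},$$
$$\varepsilon_{k+1}^{1-2\theta}-\varepsilon_k^{1-2\theta}\ge(2\theta-1)\delta_k\varepsilon_k^{-2\theta}\gtrsim1 .$$
Set $\alpha=(1-\theta)/(2\theta-1)$. Summing these inequalities yields
$$\varepsilon_k=O(k^{-1-2\alpha}),\qquad\sum_{i\ge k}\sqrt{\delta_i}=O(k^{-\alpha}).$$
By (14), $x^k$ has finite length and converges to some $x^*$ at rate $O(k^{-\alpha})$. The intermediate lifts have the same limit. Since $V$, $L^uU=L^uB$ and $u_jv_j^{\mathsf T}$ are polynomials in $x$, assertions 1 and 2 follow.

*Step 5: stationarity.* Let $G=\nabla F(x^*)$. By (16), $x_i^*G_i=0$ for every coordinate. We show that $G$ is non-negative on the coordinates of $B$ and $Z$, adapting a familiar argument for multiplicative iterations (see, e.g., [19]).

Suppose the entry of $G$ at $b_{ij}$ is negative. Then $b^k_{ij}\to0$. For large $k$, (6) shows that $u_{ij}^k=b_{ij}^k$ and that rescaling does not change this entry. Step (4) increases it, because its partial derivative is negative. A positive, eventually increasing sequence cannot tend to zero.

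Suppose the entry of $G$ at $z_{ij}$ is negative. Then $z^k_{ij}\to0$. For large $k$, step (5) increases this entry, so $z_{ij}^{k+1}\ge\tilde\omega_j^kz_{ij}^k$. By (15) and Step 4, $\sum_k|\tilde\omega_j^k-1|<\infty$. The partial products of the positive numbers $\tilde\omega_j^k$ are thus bounded away from zero, again a contradiction.

Now consider one entry of either minimum in $R$, and use (13). If the corresponding entry of $G$ is zero, the partial derivative is $O(k^{-\alpha})$, and so is the minimum. If it is positive, the partial derivative is eventually positive and the coordinate $b_{ij}^k$ or $z_{ij}^k$ is $O(k^{-\alpha})$. In the case of $b_{ij}^k$, it eventually equals $u_{ij}^k$ by (6). This proves assertion 3.

Finally, if $\xi^*_{0j}>0$, then $u_j=b_j+\sum_{\ell\ge1}(\xi_{\ell j}/\xi_{0j})e_\ell$ converges. If $\xi_{0j}^*=0$, then $s_j\to\infty$, $v_j\to0$, and
$$u_j/s_j\to\sum_{\ell\ge1}\xi^*_{\ell j}e_\ell\in\ker L^u\setminus\{0\}.$$
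In this case, the orthogonality penalty contributes at least $\sigma/2$ per domain in the limit, so $J_\infty\ge\sigma$. If all columns converge, the limit satisfies $R=0$ by continuity. This proves assertion 4. ∎

In particular, the predicted label of an example is eventually constant whenever its limiting row has a unique largest entry.

The rescaling step needs only $XV$, $UV^{\mathsf T}V$, $L^vV$, $T$ and $O(c(m+n))$ further operations. An RGTL iteration therefore costs $O\big(c(mn+m^2+n_s^2+n_t^2)+c^2(m+n)\big)$, the same order as GTL and IGTL. It requires no line search.

## 4 Examples

### 4.1 A synthetic instance on which IGTL increases the objective

We use the sizes and weights of the synthetic experiment in [2]: $m=4$, $n_s=n_t=5$, $c=3$, $\sigma=100$, $\gamma=0.01$ and $\lambda=0.1$. Each example graph is a 5-cycle with unit weights, and the feature graphs are arbitrary. Let all entries of $X$, $U$ and $V$ equal $0.003$, $0.1$ and $0.01$, respectively.

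Then $X=UV^{\mathsf T}$ and $L^uU=0$, so (2) leaves $U$ unchanged. The entries of $P$ and $Q$ are $1.0014$ and $0.0029$, and those of $K$ lie in $(0.01,0.0101)$. The new entries of $V$ are all equal, and exceed
$$0.01\cdot\frac{1.0114}{0.013}>0.77 .$$
When all entries of $V$ equal $v$, the orthogonality penalty is $100\big((15v^2-1)^2+2\big)$. One IGTL iteration therefore raises $J$ from less than $300$ to more than $6400$. This disproves Theorem 1 of [2].

### 4.2 Instances without a minimizer

Consider instances with the following properties:

- $c=2$, $n_s,n_t\ge2$, and the graph $W^u$ is connected;
- $X=\mathbf 1y^{\mathsf T}$, where $y$ is positive and is non-constant on at least one domain;
- the second smallest eigenvalue of each of the two blocks of $L^v$ exceeds $\sigma$.

For instance, the last condition holds for the values $\gamma=10$ and $\sigma=100$ used on real data in [2], with unit-weight 10-nearest-neighbor graphs on 11 examples per domain. The eigenvalue is then $110$.

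**Theorem 3.** For these instances, the following statements hold.

1. The infimum of (1) is $\sigma$, and it is not attained.
2. Suppose a feasible sequence satisfies, for some $A>0$ and all $k$,
$$J_k-J_{k+1}\ge A\|U^{k+1}-U^k\|^2.\tag{18}$$
Then $\limsup_k\sqrt k\,(J_k-\sigma)>0$.
3. Let $\kappa>\kappa_*$. RGTL satisfies $J_k-\sigma=o(1/k)$ from every positive initial point with $J_0$ sufficiently close to $\sigma$. From a nonempty open set of positive initial points, $J_k-\sigma$ decreases geometrically.

*Proof.* Let $\Theta$ be the orthogonal projector on $\mathbb R^n$ that subtracts the mean within each domain, and put $\bar V=V-\Theta V$. The matrix $V_\pi^{\mathsf T}V_\pi$ is the sum of the Gram matrices of $\bar V_\pi$ and $(\Theta V)_\pi$. Both are positive semidefinite, and the first has rank at most one. Thus
$$\|V_\pi^{\mathsf T}V_\pi-I\|^2\ge(\|\bar V_\pi\|^2-1)^2+1-2\|(\Theta V)_\pi\|^2 .$$
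By the eigenvalue condition, there is $\zeta>0$ such that, for every real $V$,
$$\Omega(V)\ge\sigma+\zeta\|\Theta V\|^2+\frac\sigma2\sum_\pi(\|\bar V_\pi\|^2-1)^2.\tag{19}$$
In particular, $F\ge\sigma$ at all real arguments. Since $X\Theta=(X-UV^{\mathsf T})\Theta+U(\Theta V)^{\mathsf T}$, we also obtain
$$0<\|X\Theta\|\le\big(1+\zeta^{-1/2}\|U\|\big)\sqrt{J-\sigma}.\tag{20}$$
Hence $J>\sigma$ everywhere.

Let $\iota\in\mathbb R^n$ have entries $n_\pi^{-1/2}$ on domain $\pi$. Define the point $x(\rho_1,\rho_2)$ by
$$b_j=\rho_j\mathbf 1,\quad(\xi_{01},\xi_{11})=(1,0),\quad(\xi_{02},\xi_{12})=(0,1),\quad z_1=\iota,\quad z_2=y-\rho_1\iota .$$
There $F=\sigma$, and so $\nabla F=0$. Fix $\rho\in(0,\tau)$ with $y-\rho\iota>0$, and put $x^\circ=x(\rho,\tau)$. As $h\to\infty$, the lifts of the positive pairs
$$U=[\rho\mathbf 1\ \ (\tau+h)\mathbf 1],\qquad V=\Big[\iota\ \ \frac{y-\rho\iota}{1+h}\Big]\tag{21}$$
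tend to $x^\circ$. This proves assertion 1.

For assertion 2, suppose $J_k-\sigma=o(k^{-1/2})$. By (18) and Cauchy–Schwarz,
$$\|U^{2k}-U^k\|^2\le k(J_k-\sigma)/A=o(\sqrt k).$$
Summing over powers of two gives $\|U^k\|=o(k^{1/4})$ along $k=2^i$. The right side of (20) then tends to zero along this subsequence, a contradiction.

For assertion 3, (16) shows that $J_\infty$ is a critical value of the polynomial $\Phi$. A real polynomial has finitely many critical values, by the semialgebraic Sard theorem [20]. Hence $J_\infty=\sigma$ whenever $J_0$ is close enough to $\sigma$, and Theorem 2 gives the rate $o(1/k)$.

Now let $x$ be a lift near $x^\circ$, and put $\varepsilon=F(x)-\sigma$ and $\nu=\xi_{02}$. By (6), $(\xi_{01},\xi_{11})=(1,0)$, so $V=[z_1\ \ \nu z_2]$. Since $\Theta z_2$ is close to $\Theta y\ne0$, (19) gives $\nu=O(\sqrt\varepsilon)$, and then $z_1=\iota+O(\sqrt\varepsilon)$. The feature penalty gives $b_j=\rho_j\mathbf 1+O(\sqrt\varepsilon)$, where $\rho_j$ is the mean of $b_j$. The data term then gives $z_2=y-\rho_1\iota+O(\sqrt\varepsilon)$.

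Thus $\bar x=x(\rho_1,\rho_2)$ satisfies $\|x-\bar x\|\lesssim\sqrt\varepsilon$. Taylor expansion at the critical point $\bar x$ yields
$$\langle\nabla F(x),x-\bar x\rangle=2\varepsilon+O(\varepsilon^{3/2}).\tag{22}$$

Let $\delta\le\varepsilon$ be the decrease in the iteration starting at $x$. We bound the left side of (22) coordinate by coordinate.

- The entries of $B$ and $Z$, and $\xi_{12}$, are bounded away from zero. By (16), they contribute $O(\sqrt{\varepsilon\delta})$.
- The coordinates $\xi_{01}$ and $\xi_{11}$ agree with those of $\bar x$ and contribute nothing.
- The pair $(0,2)$ is active, so (17) gives $\nu|\partial_\nu F|\lesssim\delta+\nu\sqrt\delta\lesssim\sqrt{\varepsilon\delta}$.

Therefore $\varepsilon\lesssim\delta$ on a small ball around $x^\circ$. Within this ball, each iteration multiplies $\varepsilon$ by at most a fixed factor below one, and moves $x$ by $O(\sqrt\varepsilon)$ according to (14). The total movement, up to and including a first exit, would be $O(\sqrt{J_0-\sigma})$. If $x^0$ is close enough to $x^\circ$, no exit occurs and the decrease is geometric. Such initial points form an open set because the lift is continuous, and this set is nonempty by (21). ∎

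Inequality (18) follows from the sufficient decrease condition on which the analysis of proximal alternating methods rests [7]. By (10), it also holds when (4) is combined with any monotone update of $V$. The faster rates in assertion 3 therefore require the rescaling step, and no change to the correction $K$ that keeps the $V$-update monotone can replace it.

## 5 Conclusion

The monotonicity theorem for IGTL is false. RGTL restores monotonicity with a sharp damping threshold, without changing the objective or the order of the cost. Above the threshold and from any positive initialization, its coefficients and rank-one components converge and its scaled KKT residual vanishes, whether or not the model has a minimizer. The limiting value need not be globally optimal, and the exponent $\alpha$ depends on the instance and the initial point. We have not tested classification accuracy. Learned feature graphs, raised as a direction in [2], would need a further argument, because the kernel of the Laplacian could then change during the iteration.
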